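\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{recalg}{Recursive rejection algorithm}
\newtheorem*{schedalg}{Scheduling algorithm}
\newtheorem*{colalg}{Divide-and-colour algorithm}
\newtheorem*{trialalg}{Cluster search algorithm}

\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\Hull}{\textnormal{\textsc{Hull}}}
\newcommand{\Block}{\textnormal{\textsc{Block}}}

\title{Exact posterior sampling is polynomial for bounded in-degree\\ Bayesian networks with weakly linked logarithmic clusters}
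\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian causal discovery averages over the posterior distribution of directed acyclic graphs, and the known exact methods for unrestricted networks take exponential time. We show that sparsity of the posterior itself removes this cost. Consider any decomposable score with bounded in-degree, and fix $\varepsilon>0$. Suppose that every node lies in a cluster of at most $k$ nodes whose boundary is crossed by at most $1-\varepsilon$ edges in posterior expectation. We give an algorithm that samples exactly from the posterior in expected time $2^{O(k)}$ times a polynomial in the size of the score tables. This is polynomial when $k$ is logarithmic in the number $p$ of nodes. The algorithm is told neither the clusters nor $k$, its output is exact on every input, and the posterior need not concentrate. The main step equilibrates, with single-exponential dependence on $k$, all sets of $k$ nodes that have a non-negligible chance of needing no outside parents. For Gaussian networks with logarithmic components, and the likelihood penalised by at least $(1+a)\log p$ per edge for a fixed $a>0$, the condition holds with $k=O(\log p)$ with high probability. This is so at every sample size above a constant, without any faithfulness assumption. Under standard complexity assumptions, the dependence on $k$ cannot be made subexponential and the bound $1-\varepsilon$ cannot be raised to $3$.
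\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{causal Bayesian network} describes a system of $p$ variables by a directed acyclic graph (DAG). Data rarely single out one graph, so causal conclusions are often averaged over the posterior distribution of DAGs. Exact averaging is polynomial if we restrict in advance to trees \citep{meila}, or to a given node order with bounded in-degree \citep{friedman}. For general networks, the exact algorithms for summing \citep{tian} and sampling \citep{talvitie,harviainen} are exponential in $p$. Larger problems are treated by Markov chain Monte Carlo \citep{goudie,kuipers17,kuipers22,nikzad}, usually without a bound on the mixing time. \citet{zhou} do prove rapid mixing for a sampler of equivalence classes, under signal-strength assumptions that make the posterior concentrate on a single class.

For the task of finding one optimal network, tractability has likewise mostly come from restricting the search space \citep{ordyniak}. \citet{rios} proposed to ask instead that the \emph{answer} be sparse. They argue that unrestricted exact discovery is polynomial when the optimum has connected components of logarithmic size. For random networks this corresponds to a density, or expected neighbourhood size, below one.

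In this paper we ask whether the whole posterior is tractable when it is sparse. There are two obstacles. First, a posterior is hardly ever disconnected. Every cluster may have uncertain edges to other clusters, and the probability that all these edges are absent can be exponentially small. Second, the clusters are defined by the very distribution that we wish to compute. The best parents of a proper part of a cluster may lie anywhere in the network, and trying all sets of logarithmic size takes superpolynomial time.

We overcome both obstacles for all decomposable scores with bounded in-degree. Suppose that every node lies in a set of at most $k$ nodes which is joined to the rest of the network by at most $1-\varepsilon$ edges in posterior expectation. For fixed $\varepsilon$, we then sample exactly in expected time $2^{O(k)}$ times a polynomial (Theorem~\ref{th:main}). The condition involves only the posterior edge probabilities. It allows arbitrarily strong or ambiguous dependence inside the clusters, and asks for a density below one between them.

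Several known ideas enter the proof. The recursion in Section~\ref{sec:known} extends the loop-erasure algorithm of \citet{wilson}, and its comparison with a branching process follows \citet{anand}. Section~\ref{sec:equil} uses the entropy argument for locally stationary distributions of \citet{liu}, complementary pairs of states as in \citet{jerrum}, and the divide-and-colour method of \citet{kneis} and \citet{chen}. The uncrossing step in Section~\ref{sec:poly} is that of \citet{lokshtanov}.

Section~\ref{sec:known} gives an exact sampler for known clusters, and shows that any distribution which is nearly in equilibrium on each cluster is close to the posterior. Section~\ref{sec:equil} reaches such an equilibrium without knowing the clusters. Section~\ref{sec:poly} combines the two into the main theorem and gives lower bounds. Section~\ref{sec:gauss} verifies the condition for Gaussian data, and Section~\ref{sec:disc} discusses what remains open.

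\subsection{Preliminaries}

An \emph{instance} on a node set $V$ of size $p$ assigns a weight $w_v(A)$ to each node $v$ and parent set $A\subseteq V\setminus\{v\}$. The weight is the exponential of the local score, including any modular prior. We assume that $w_v(\emptyset)>0$, and that $w_v(A)=0$ when $|A|>d$, for a fixed $d\ge1$. Implicit constants may depend on $d$. The weights are non-negative integers, since rational tables can be rescaled node by node, and $N\ge p$ is their total length in bits. The posterior over DAGs is
\[
\mu(G)=\frac1Z\prod_{v\in V}w_v(\Pa_v).
\]
For $B\subseteq V$, let $\partial(B)$ be the expected number of edges of $G\sim\mu$ with exactly one end in $B$.

\begin{definition}
For $0<\varepsilon<1$, the \emph{cluster size} $k_\varepsilon$ is the least $k$ such that every node lies in a set $B$ with $|B|\le k$ and $\partial(B)\le1-\varepsilon$.
\end{definition}

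Since $\partial(V)=0$, we always have $k_\varepsilon\le p$.

A \emph{configuration} $x$ on $S\subseteq V$ gives each node of $S$ a parent set of positive weight, without creating a directed cycle. The parents may lie anywhere in $V$. Its weight $w(x)$ is the product of the weights of these parent sets, and we put
\[
f(S)=\sum_x w(x),\qquad q_S(x)=\frac{w(x)}{f(S)},
\]
so that $q_V=\mu$. All DAGs below have positive weight, and $G_S$ denotes the configuration of $G$ on $S$.

Let $\ext(x)$ be the set of parents outside $S$, and let $\lambda(S)$ be the mean of $|\ext(x)|$ under $q_S$. We call $x$ \emph{closed} if $\ext(x)=\emptyset$. A closed configuration can be combined with any configuration on other nodes without creating a cycle. By Markov's inequality, $q_S(\text{closed})\ge1-\lambda(S)$.

The \emph{block update} $P_S$ redraws the parent sets of $S$ from $\mu$, conditionally on all other parent sets. We use the result of \citet{talvitie} that an instance on $s$ nodes can be normalised and sampled exactly with $2^{O(s)}$ arithmetic operations. All running times are expected times, so that rational probabilities can be realised exactly with fair coins.

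\begin{lemma}\label{lem:cost}
In time $2^{O(|S|)}N^{O(1)}$ we can perform $P_S$, draw from $q_S$, or compute $f(S)$ and $\lambda(S)$.
\end{lemma}
\begin{proof}
Fix the parent sets outside $S$. Replace each possible parent set $A$ of a node $v\in S$ by the set of nodes of $S$ that lie in $A$ or reach $A$ by a path whose other nodes are outside $S$. Discard $A$ if its image contains $v$, and add up the weights of sets with the same image. The full graph is acyclic exactly when the reduced graph on $S$ is. We therefore sample the reduced instance, and then each parent set given its image. Taking all outside parent sets empty gives $q_S$ and $f(S)$. Recomputing $f(S)$ with $u\notin S$ forbidden as a parent gives the probability that $u\in\ext(x)$, and summing over $u$ gives $\lambda(S)$.
\end{proof}

For a function $\alpha$ on a finite set, write $\|\alpha\|=\sum|\alpha|$ and $\|\alpha\|_+=\sum\alpha_+$, where $t_+=\max(t,0)$. The total variation distance between two laws is then $\|\mu-\nu\|_+$. For non-negative numbers we have
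\begin{equation}\label{eq:prod}
(aa'-bb')_+\le(a-b)_+\,a'+b\,(a'-b')_+ .
\end{equation}

\section{Exact sampling with known clusters}\label{sec:known}

We first turn the condition on the posterior into one that can be checked from the scores of a single cluster.

\begin{lemma}\label{lem:lambda}
If $\partial(B)\le1-\varepsilon$, then $\lambda(B)\le1-\varepsilon$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the expected numbers of edges entering and leaving $B$. With probability at least $1-b$, no edge leaves $B$. On this event no cycle can cross the boundary of $B$, so the conditional law of $G_B$ is $q_B$. Hence $a\ge(1-b)\lambda(B)$, and
\[
\lambda(B)\le\frac{1-\varepsilon-b}{1-b}\le1-\varepsilon. \qedhere
\]
\end{proof}

For the rest of this section, fix a partition of $V$ into \emph{blocks}, each with $\lambda(B)\le1-\varepsilon$.

\subsection{Recursive rejection}

Let $U$ be a union of blocks, $G$ a configuration on $U$, and $Q\subseteq V$. Take the smallest union of blocks that contains $Q\cap U$ and all parents in $U$ of its own nodes. The restriction of $G$ to this set is the \emph{hull} $H_Q(G)$. The following two procedures are designed to draw hulls of $G\sim q_U$.

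\begin{recalg}\leavevmode
\begin{itemize}
\item $\Hull(U,Q)$. While $Q\cap U\neq\emptyset$, let $B$ be the block of its lowest-numbered node, call $\Block(U,B)$, and remove the nodes of the returned configuration from $U$. Return the union of these configurations.
\item $\Block(U,B)$. Draw a \emph{proposal} $x\sim q_B$ and let $z=\Hull(U\setminus B,\ext(x))$. If $x\cup z$ is acyclic, return it. Otherwise discard both and repeat.
\end{itemize}
\end{recalg}

Each configuration returned by $\Block(U,B)$ contains all parents in $U$ of its nodes, so the output of $\Hull$ is acyclic. The \emph{depth} of a call to $\Block$, and of its proposals, is the number of calls to $\Block$ that enclose that call.

\subsection{Complexity}

\begin{lemma}\label{lem:branch}
A call to $\Block$ makes at most $1/\varepsilon$ proposals in expectation, including those of nested calls. It reaches depth $D$ with probability at most $(1-\varepsilon)^D$.
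\end{lemma}
\begin{proof}
We charge every proposal except the first to a pair $(x,u)$, where $x$ is an earlier proposal and $u\in\ext(x)$. The first proposal of a nested call is charged to the proposal $x$ and the node $u$ that caused the call. Any other proposal follows a rejection at some block $B$. The rejected cycle has an edge from a node $u\in B$ into one of the proposals $x$ that make up $z$, and we charge this pair.

In a charge of the first kind, the block of $u$ had no call in progress when $x$ was drawn, whereas in a charge of the second kind it had. A pair causes at most one nested call, and a charge of the second kind discards $x$. So no pair is charged twice.

Give the first proposal generation $0$, and give a proposal charged to $(x,u)$ the generation of $x$ plus one. The generation and block of a proposal are determined before it is drawn, and the conditional mean of $|\ext(x)|$ is at most $1-\varepsilon$. Generation $g$ therefore has expected size at most $(1-\varepsilon)^g$, and summing gives the first claim. A repeated proposal is charged to a deeper one, so by induction the generation of each proposal is at least its depth. Reaching depth $D$ thus requires generation $D$ to be non-empty.
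\end{proof}

\subsection{Correctness and stability}

We prove correctness in a form that tolerates errors. For a finite measure $\nu$ on configurations on $U$, let
\[
\Delta(\nu)=\sum_{\text{blocks }B\subseteq U}\|\nu-\nu P_B\|,
\]
where the updates are taken with respect to $q_U$. Write $H_Q\nu$ for the image of $\nu$ under $H_Q$. Let $R_D^{U,Q}(z)$ be the probability that $\Hull(U,Q)$ returns $z$ and all its calls to $\Block$ have depth less than $D$.

\begin{lemma}\label{lem:stable}
With $\kappa=7/\varepsilon^2$, every probability law $\nu$ on configurations on $U$ satisfies
\begin{align}
\|R_D^{U,B}-H_B\nu\|_+&\le\kappa^D\Delta(\nu)&&\text{for each block }B\subseteq U,\label{eq:one}\\
\|R_D^{U,Q}-H_Q\nu\|_+&\le|Q\cap U|\,\kappa^D\Delta(\nu)&&\text{for each }Q\subseteq V.\label{eq:many}
\end{align}
\end{lemma}
\begin{proof}
We use induction on $D$, for all $U$ at once. Since $R_0^{U,B}=0$, inequality \eqref{eq:one} holds for $D=0$.

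\emph{From \eqref{eq:one} to \eqref{eq:many}.} We use induction on $|Q\cap U|$, the empty case being trivial. Let $B$ be the first block called, let $\pi=H_B\nu$, and let $\nu_z$ be the conditional law of the remaining parent sets given $H_B=z$. The nodes of $z$ have no parents among the remaining nodes of $U$. An update of a remaining block therefore preserves the event $\{H_B=z\}$, and acts on it as the update used in $\Delta(\nu_z)$. These events are disjoint, so $\sum_z\pi(z)\Delta(\nu_z)\le\Delta(\nu)$. Both $R_D^{U,Q}$ and $H_Q\nu$ factorise into a term for $z$ and a term for the hull of $Q$ in the remaining nodes. By \eqref{eq:prod},
\[
\|R_D^{U,Q}-H_Q\nu\|_+\le\kappa^D\Delta(\nu)+\sum_z\pi(z)\,(|Q\cap U|-1)\,\kappa^D\Delta(\nu_z),
\]
which gives \eqref{eq:many}.

\emph{From \eqref{eq:many} at $D$ to \eqref{eq:one} at $D+1$.} Write $\Delta=\Delta(\nu)$ and $c=q_B(\text{closed})\ge\varepsilon$. For a configuration $G'$ on $U\setminus B$, define
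\[
\sigma(G')=\frac{\nu(G_{U\setminus B}=G')}{q_B(x:\ x\cup G'\text{ acyclic})},\qquad
\sigma'(G')=\frac{\nu(G_B\text{ closed},\ G_{U\setminus B}=G')}{c}.
\]
Then $\|\sigma\|\ge1$, and $\nu P_B(x\cup G')=q_B(x)\sigma(G')$ whenever $x\cup G'$ is acyclic. Summing this identity over closed $x$ shows that $\|\sigma-\sigma'\|\le\Delta/\varepsilon$. When $G_B$ is closed, updates of the other blocks act as updates for $q_{U\setminus B}$, so $\Delta(\sigma')\le\Delta/\varepsilon$.

Apply \eqref{eq:many} to $\sigma'$, rescaled by its total mass, and then replace $\sigma'$ by $\sigma$. For every $Q$ this gives
\[
\bigl\|\,\|\sigma\|\,R_D^{U\setminus B,Q}-H_Q\sigma\bigr\|_+\le(|Q|\kappa^D+2)\Delta/\varepsilon .
\]
Now put
\[
\alpha(x,z)=q_B(x)R_D^{U\setminus B,\ext(x)}(z),\qquad
\beta(x,z)=q_B(x)\,(H_{\ext(x)}\sigma)(z)/\|\sigma\|.
\]
Since $\lambda(B)\le1$, averaging over $x$ gives $\|\alpha-\beta\|_+\le\eta:=3\kappa^D\Delta/\varepsilon$.

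Any cycle of $x\cup G'$ meets $B$, and hence lies in $x\cup H_{\ext(x)}(G')$. It follows that $H_B(\nu P_B)$ equals $\beta/t$ on acyclic pairs, where $t=\beta(\text{acyclic})$. Summing over the number of rejections shows that $R_{D+1}^{U,B}$ equals $\alpha/t'$ on acyclic pairs, where $t'=1-\alpha(\text{cyclic})$. Closed proposals are never rejected, so $t'\ge\varepsilon$. Also $t-t'\le\eta$, because $\beta$ is a probability law. Therefore
\[
\|R_{D+1}^{U,B}-H_B\nu\|_+\le\frac{\eta}{t'}+\frac{(t-t')_+}{t'}+\|\nu P_B-\nu\|\le\frac{2\eta}{\varepsilon}+\Delta\le\kappa^{D+1}\Delta. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:known}
Suppose that every block has $\lambda(B)\le1-\varepsilon$. For any union of blocks $U$, the call $\Hull(U,U)$ returns an exact draw from $q_U$ after at most $p/\varepsilon$ proposals in expectation. Moreover, for every law $\nu$ on DAGs and every $D$,
\begin{equation}\label{eq:tv}
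\|\mu-\nu\|_+\le p(1-\varepsilon)^D+p\,\kappa^D\Delta(\nu).
\end{equation}
\end{theorem}
\begin{proof}
There are at most $p$ calls of depth zero. Lemma~\ref{lem:branch} gives the number of proposals, and shows that $R_D^{U,U}$ has mass at least $1-p(1-\varepsilon)^D$. Since $\Delta(q_U)=0$, Lemma~\ref{lem:stable} gives $R_D^{U,U}\le q_U$ pointwise. Letting $D\to\infty$ proves exactness. Finally, $\|\mu-\nu\|_+\le\|\mu-R_D^{V,V}\|_++\|R_D^{V,V}-\nu\|_+$, which gives \eqref{eq:tv}.
\end{proof}

\section{Lowering the complexity of block updates}\label{sec:equil}

The clusters are unknown, and we cannot simply merge nodes along cycles of their preferred parents as in \citet{rios}. For example, take nodes $a_i,b_i$ with indices modulo $p/2$. Let $w_{b_i}(\{a_i\})=t^2$ and $w_{a_i}(\{b_i,a_{i+1}\})=t$ for a large $t$, with weight one for empty parent sets and zero for all others. The optimum is a matching and $\partial(\{a_i,b_i\})\le2/t$, yet the preferred parents form a strongly connected graph on all the nodes.

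By \eqref{eq:tv}, it is enough to reach approximate equilibrium on the clusters, whichever they are. Updating all sets of size $k$ would cost about $p^k$. This section avoids that cost.

\begin{theorem}\label{th:equil}
Given any instance with in-degree at most $d$, an integer $k$ and $0<\delta<1$, we can draw, in time $2^{O(k)}(N/\delta)^{O(1)}$, a DAG whose law $\nu$ satisfies
\[
q_S(\textnormal{closed})\,\|\nu-\nu P_S\|\le\delta\qquad\text{for every }S\subseteq V\text{ with }|S|\le k .
\]
\end{theorem}

\subsection{Local equilibrium}

Let $\nu$ be a law on DAGs, with density $h=\nu/\mu$. If $J$ is a DAG and $y$ is a closed configuration on $S$, let $J^y$ be the DAG obtained by replacing $J_S$ with $y$. The weights factorise, so
\begin{equation}\label{eq:swap}
\mu(J)\,q_S(y)=\mu(J^y)\,q_S(J_S).
\end{equation}
We define the \emph{imbalance} of $\nu$ on $S$ as
\[
I_S(\nu)=\sum_J\ \sum_{y\text{ closed}}\mu(J)\,q_S(y)\,|h(J)-h(J^y)| .
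\]
Let $h_S$ be the conditional expectation of $h$ under $\mu$, given the parent sets outside $S$. It is the density of $\nu P_S$, so $\|\nu-\nu P_S\|=\E_\mu|h-h_S|$.

\begin{lemma}\label{lem:imb}
For every $\nu$ and $S$,
\begin{align}
\sum_{y\text{ closed}}\bigl(q_S(y)-\nu(J_S=y)\bigr)_+&\le I_S(\nu),\label{eq:insert}\\
q_S(\textnormal{closed})\,\|\nu-\nu P_S\|&\le2I_S(\nu).\label{eq:stat}
\end{align}
\end{lemma}
\begin{proof}
Fix a closed $y$. We have $\sum_J\mu(J)q_S(y)h(J)=q_S(y)$, while \eqref{eq:swap} gives
\[
\sum_J\mu(J)q_S(y)h(J^y)=\sum_J\nu(J^y)q_S(J_S)\le\nu(J_S=y).
\]
Subtracting and summing over $y$ proves \eqref{eq:insert}.

Let $\bar h(J)$ be the mean of $h(J^y)$ when $y$ is drawn from $q_S$ conditioned to be closed. Then $q_S(\text{closed})\,\E_\mu|h-\bar h|\le I_S(\nu)$. Since $\bar h$ depends only on the parent sets outside $S$, Jensen's inequality gives $\E_\mu|h_S-\bar h|\le\E_\mu|h-\bar h|$. The triangle inequality now proves \eqref{eq:stat}.
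\end{proof}

\subsection{Choosing blocks with a guide}

A \emph{schedule} is a finite sequence of node sets. Running the corresponding block updates from the empty graph defines a law on DAGs, and we can draw from this law repeatedly by replaying the schedule.

A \emph{guide} is a law $\psi$ on directed graphs with in-degree at most $d$, which may have cycles. For $M\ge1$, its \emph{deficit} on $S$ is
\[
e_S=\sum_x\bigl(q_S(x)-M\psi(J'_S=x)\bigr)_+ ,
\]
where $x$ runs over all configurations on $S$. Thus a guide with a small deficit produces most configurations with at least a fraction $1/M$ of their probability under $q_S$. We use the guide only to select blocks.

\begin{schedalg}
Let $\nu_0$ be concentrated on the empty graph. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $J\sim\nu_t$ by replaying $W_1,\dots,W_t$ with fresh randomness, and independently draw $J'\sim\psi$.
\item Choose $W_{t+1}$ uniformly among the sets of at most $s$ nodes that induce a strongly connected subgraph of $J\cup J'$, including single nodes. Put $\nu_{t+1}=\nu_tP_{W_{t+1}}$.
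\end{enumerate}
Return $W_1,\dots,W_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{schedalg}

Every set in step 2 can be found by starting at one of its nodes and deciding, for each parent of an included node, whether to include it. This takes at most $2ds$ binary decisions. There are therefore at most $\Gamma=p\,4^{ds}$ such sets, and we can list them.

\begin{lemma}\label{lem:boost}
Given $s$, $M$ and $0<\eta<1$, we can choose $T=(N2^sM/\eta)^{O(1)}$ so that, for every guide, the law $\nu$ of the returned schedule satisfies
\[
\E\,I_S(\nu)\le2e_S+\eta\qquad\text{for all }|S|\le s .
\]
The expectation is over the choice of the schedule.
\end{lemma}
\begin{proof}
The chain rule for relative entropy and Pinsker's inequality give
\[
\KL(\nu_t\,\|\,\mu)-\KL(\nu_tP_W\,\|\,\mu)=\KL(\nu_t\,\|\,\nu_tP_W)\ge\tfrac12\|\nu_t-\nu_tP_W\|^2 .
\]
Initially, $\KL(\nu_0\|\mu)\le K:=\sum_v\log\bigl(\sum_Aw_v(A)/w_v(\emptyset)\bigr)=O(N)$. For the returned index $t$, write $\nu=\nu_t$, and let $r$ be the conditional law of $W_{t+1}$ given $W_1,\dots,W_t$. Summing the decrements and applying Jensen's inequality, we obtain
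\begin{equation}\label{eq:entropy}
\E\sum_Wr(W)\,\|\nu-\nu P_W\|\le\sqrt{2K/T}.
\end{equation}

Now fix the schedule and $S$, and let $\tau=\eta/(2^{s+2}M\Gamma)$. The \emph{pieces} of two configurations $x,y$ on $S$ are the strongly connected components of the graph that $x\cup y$ induces on $S$. Call the pair \emph{bad} if some piece $W$ has $r(W)<\tau$, and \emph{good} otherwise. We split the sum defining $I_S(\nu)$ according to the pair $(J_S,y)$.

\emph{Bad pairs.} Let $b$ be the probability that $(J_S,x)$ is bad, for independent $J\sim\nu$ and $x\sim q_S$. By \eqref{eq:swap}, each term of $I_S(\nu)$ is at most $\nu(J)q_S(y)+\nu(J^y)q_S(J_S)$. The map $(J,y)\mapsto(J^y,J_S)$ is injective and preserves the pieces. The bad pairs therefore contribute at most $2b$.

For independent $J\sim\nu$ and $J'\sim\psi$, a given $W\subseteq S$ is strongly connected in $J\cup J'$ with probability at most $\Gamma r(W)$. Replacing $q_S$ by $M\psi$, at a cost of $e_S$, and summing over the sets $W\subseteq S$ with $r(W)<\tau$ gives
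\[
b\le e_S+M2^s\Gamma\tau=e_S+\eta/4 .
\]

\emph{Good pairs.} Order the pieces of $(J_S,y)$ as $C_1,\dots,C_n$, so that all edges between them go from earlier to later pieces. Put $F_j=C_1\cup\dots\cup C_j$, and obtain $(J_j,y_j)$ from $(J,y)$ by exchanging their parent sets on $F_j$.

Since $y$ is closed and the pieces are ordered, $y$ restricted to $F_j$ is closed. Hence $J_j$ is a DAG. Any cycle of $y_j$ would lie within one piece, where $y_j$ agrees with either $J$ or $y$. Hence $y_j$ is a configuration on $S$. We also have $J_0=J$, $J_n=J^y$ and
\[
\mu(J)q_S(y)=\mu(J_j)q_S(y_j).
\]
The graphs $J_{j-1}$ and $J_j$ differ only on $W=C_j$, so $h_W$ takes the same value on both, and
\[
|h(J_{j-1})-h(J_j)|\le|h-h_W|(J_{j-1})+|h-h_W|(J_j).
\]

We bound $|h(J)-h(J^y)|$ by the sum of these terms over $j$, and collect the terms with given values $F_{j-1}=F$ and $C_j=W$. Exchanging parent sets on the fixed set $F$, or on $F\cup W$, is injective and preserves the product weight. The collected terms thus total at most $2\E_\mu|h-h_W|=2\|\nu-\nu P_W\|$. There are at most $2^s$ choices of $F$, and $r(W)\ge\tau$ for good pairs. Their contribution is therefore at most
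\[
\frac{2^{s+1}}{\tau}\sum_Wr(W)\,\|\nu-\nu P_W\| .
\]
By \eqref{eq:entropy}, this has expectation at most $\eta/2$ once $T\ge2K\bigl(2^{s+2}/(\eta\tau)\bigr)^2$. Adding the two contributions proves the lemma.
\end{proof}

\subsection{Divide-and-colour}

We build a guide for sets of size $s$ from schedules for sets of size $s/2$. Given a colouring $V=U_0\cup U_1\cup U_2$, define for $i=1,2$ an instance on $U_i$ by
\[
w^i_v(A)=\sum_{A'\subseteq U_0\cup\dots\cup U_{i-1}}w_v(A\cup A'),\qquad A\subseteq U_i\setminus\{v\}.
\]
These instances again have in-degree at most $d$, and their weights are sums of disjoint groups of the original weights. A DAG of such an instance is \emph{lifted} by adding to each parent set $A$ an independent set $A'$, drawn with probability $w_v(A\cup A')/w^i_v(A)$.

\begin{colalg}
The input is an instance, a power of two $s$, and a positive integer $L$. The output is a schedule. Put $\eta=e^{-L}$.
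\begin{enumerate}
\item If $s=1$, let $M_1=1$, and let the guide draw the parent set of each node $v$ independently from $q_{\{v\}}$.
\item If $s>1$, draw $M_s=3^{(d+1)s}L$ independent uniform colourings. For each colouring, recursively construct and store schedules for its two instances, with parameter $s/2$. The guide picks one of the colourings uniformly, replays its two schedules independently, lifts the results, and gives $U_0$ no parents.
\item Run the scheduling algorithm with this guide and the parameters $s$, $M_s$ and $\eta$.
\end{enumerate}
An instance with no nodes receives the empty schedule.
\end{colalg}

Let $\delta_s$ be the supremum of $\E\,I_S(\nu)$ over all instances and all $|S|\le s$, where $\nu$ is the law of the returned schedule.

\begin{lemma}\label{lem:colour}
We have $\delta_1\le e^{-L}$, and $\delta_s\le3e^{-L}+4M_s\delta_{s/2}$ for $s>1$.
\end{lemma}
\begin{proof}
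For $s=1$ the deficits vanish, and Lemma~\ref{lem:boost} applies directly.

Let $s>1$ and $|S|\le s$, and write $S_i=S\cap U_i$. Say that a colouring \emph{fits} a configuration $x$ on $S$ if $S_0=\emptyset$ and, for $i=1,2$, the set $S_i$ has at most $s/2$ nodes, all with their parents in $S_i\cup U_0\cup\dots\cup U_{i-1}$. One way to fit $x$ is to give colour $0$ to $\ext(x)$, and colours $1$ and $2$ to the earlier and later halves of a topological order of $x$. This prescribes at most $(d+1)s$ colours. Hence the probability that none of the $M_s$ colourings fits $x$ is at most $e^{-L}$.

Fix a colouring that fits some configuration on $S$, and let $f^i$ and $\nu^i$ refer to its instance $i$. Then $f^i(S_i)$ is the total weight of configurations on $S_i$ with parents in $U_0\cup\dots\cup U_i$. Any two such configurations, on $S_1$ and $S_2$, combine into a configuration on $S$. So $f^1(S_1)f^2(S_2)\le f(S)$, and every fitted $x=x_1\cup x_2$ satisfies
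\[
q_S(x)\le\frac{w(x_1)}{f^1(S_1)}\cdot\frac{w(x_2)}{f^2(S_2)} .
\]

Let $\tilde\nu^i(x_i)$ be the probability that a lifted draw from $\nu^i$ equals $x_i$ on $S_i$. Then $M_s\psi(J'_S=x)\ge\tilde\nu^1(x_1)\tilde\nu^2(x_2)$. Each $x_i$ is a lift of a closed configuration $y$ of instance $i$, with lifting probability $w(x_i)/w^i(y)$. Thus \eqref{eq:insert} gives
\[
\sum_{x_i}\Bigl(\frac{w(x_i)}{f^i(S_i)}-\tilde\nu^i(x_i)\Bigr)_+\le I_{S_i}(\nu^i).
\]
By \eqref{eq:prod}, the configurations fitted by this colouring contribute at most $I_{S_1}(\nu^1)+I_{S_2}(\nu^2)$ to the deficit. Summing over the colourings and adding the unfitted configurations yields $\E\,e_S\le e^{-L}+2M_s\delta_{s/2}$. We finish by applying Lemma~\ref{lem:boost} conditionally on the guide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equil}]
By rounding up, we may assume that $k=2^\ell$. Lemma~\ref{lem:colour} gives $\delta_k\le e^{-L}\Pi$, where
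\[
\Pi=\prod_{j=1}^{\ell}7M_{2^j}\le3^{2(d+1)k}(7L)^\ell\le3^{2(d+1)k}\,14^\ell\,\ell!\,e^{L/2}=2^{O(k)}e^{L/2}.
\]
We can therefore choose $L=O(k+\log(1/\delta))$ so that $\delta_k\le\delta/2$. Construct a schedule and run it once. Since $I_S$ is convex, the unconditional law of the output has imbalance at most $\delta/2$ on every $S$ with $|S|\le k$. Inequality \eqref{eq:stat} gives the claim.

The recursion contains at most $(\ell+1)\Pi$ instances. A draw from a guide only replays two stored schedules, and makes no further recursive call. By Lemmas~\ref{lem:cost} and~\ref{lem:boost}, the work at each instance is $(N2^ke^L)^{O(1)}$. The total time is thus $2^{O(k)}(N/\delta)^{O(1)}$.
\end{proof}

\section{Polynomial posterior sampling}\label{sec:poly}

Theorems~\ref{th:known} and~\ref{th:equil} provide approximate samples. We use these to find clusters, verify the clusters from the scores, and then sample exactly. Overlapping clusters are handled as in \citet{lokshtanov}.

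\begin{lemma}\label{lem:uncross}
Let $c$ be the cut function of an undirected graph on $V$ with non-negative edge weights. Any cover of $V$ by sets with $c\le t$ can be shrunk, in polynomial time, to a partition of $V$ into sets with $c\le t$.
\end{lemma}
\begin{proof}
Checking each edge shows that $c(B\setminus B')+c(B'\setminus B)\le c(B)+c(B')$. If $B$ and $B'$ overlap, we can therefore remove their intersection from one of them without increasing its cut. This keeps a cover and decreases the sum of the set sizes.
\end{proof}

Note that $\partial$ is the cut function for the posterior probabilities of adjacency. Fix $\varepsilon$, which we take to be rational, and assume $p\ge2$. Put
\[
D=\bigl\lceil\varepsilon^{-1}\log(16p^3/\varepsilon)\bigr\rceil,\qquad\delta=\frac{\varepsilon^2}{16p^4\kappa^D},
\]
so that $1/\delta$ is polynomial in $p$.

\begin{trialalg}
A \emph{trial} with parameter $k$ has four steps.
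\begin{enumerate}
\item Draw $O(p^4\varepsilon^{-2}\log p)$ independent DAGs by Theorem~\ref{th:equil}. Give each pair of nodes its empirical frequency of adjacency as a weight, and let $\hat\partial$ be the resulting cut function.
\item For each node $v$, start from $S=\{v\}$. While $\hat\partial(S)>1-\varepsilon/2$ and $|S|<k$, choose a pair crossing the boundary of $S$ in proportion to its weight, and add its outer node to $S$. Make $\lceil(4/\varepsilon)^k\log(4p)\rceil$ attempts, and keep one set with $\hat\partial(S)\le1-\varepsilon/2$. The trial fails if some node has no such set.
\item Shrink these sets to a partition by Lemma~\ref{lem:uncross}, applied to $\hat\partial$.
\item Compute $\lambda(B)$ exactly for each part. Accept the partition if every value is at most $1-\varepsilon/4$.
\end{enumerate}
\end{trialalg}

\begin{lemma}\label{lem:trial}
A trial takes time at most $c^kN^c$, where $c\ge2$ depends only on $d$ and $\varepsilon$. If $k\ge k_\varepsilon$, it accepts with probability at least $1/2$.
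\end{lemma}
\begin{proof}
The time bound follows from Lemma~\ref{lem:cost} and Theorem~\ref{th:equil}.

Let $k\ge k_\varepsilon$. By Lemma~\ref{lem:uncross}, there is a partition into blocks with $|B|\le k$ and $\partial(B)\le1-\varepsilon$. By Lemma~\ref{lem:lambda}, these blocks have $\lambda(B)\le1-\varepsilon$, and so $q_B(\text{closed})\ge\varepsilon$. The law $\nu$ used in step 1 therefore has $\Delta(\nu)\le p\delta/\varepsilon$ for this partition, and \eqref{eq:tv} gives $\|\mu-\nu\|_+\le\varepsilon/(8p^2)$. By Hoeffding's inequality, with probability at least $3/4$ every empirical frequency is within $\varepsilon/(4p^2)$ of its posterior probability. In that case $|\hat\partial(S)-\partial(S)|\le\varepsilon/4$ for all $S$.

Assume this, and let $B$ be the block containing $v$, so that $\hat\partial(B)\le1-3\varepsilon/4$. If $S\subseteq B$ and $\hat\partial(S)>1-\varepsilon/2$, the next node added lies in $B$ with probability at least
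\[
1-\frac{1-3\varepsilon/4}{1-\varepsilon/2}\ge\frac{\varepsilon}{4}.
\]
An attempt that stays in $B$ succeeds, at the latest when $S=B$. Each attempt thus succeeds with probability at least $(\varepsilon/4)^k$, and step 2 fails with probability at most $1/4$. The parts obtained in step 3 have $\partial\le1-\varepsilon/4$, so step 4 accepts by Lemma~\ref{lem:lambda}.
\end{proof}

\begin{theorem}\label{th:main}
Fix the in-degree bound $d$ and a rational $\varepsilon\in(0,1)$. There are a constant $C$ and a randomised algorithm which, given only the score tables, returns a DAG with law exactly $\mu$ in expected time at most
\[
C^{k_\varepsilon}N^C .
\]
In particular, the expected time is polynomial on any class of instances with $k_\varepsilon=O(\log p)$.
\end{theorem}
\begin{proof}
In round $j=1,2,\dots$, run $2^{j-k}$ independent trials for each $k\le\min(j,p)$. Stop at the first accepted partition, and run $\Hull(V,V)$ on it with fresh randomness. Theorem~\ref{th:known}, with $\varepsilon/4$ in place of $\varepsilon$, shows that the output has law $\mu$ whichever partition was accepted.

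After increasing $c$ if necessary, round $j$ and the sampling that may follow it cost at most $(j+1)c^jN^c$. By Lemma~\ref{lem:trial}, a round $j>k_\varepsilon$ is reached with probability at most $2^{-2^{j-1-k_\varepsilon}}$. Summing over $j$ gives the bound.
\end{proof}

The accepted partition is a certificate that can be checked from the scores. With it, each further independent sample needs at most $4p/\varepsilon$ proposals in expectation. It also gives the marginal likelihood.

\begin{corollary}
For fixed $d$ and $\varepsilon$, and any $0<\xi<1$, we can estimate $Z$ within a factor $1\pm\xi$, with probability at least $3/4$, in expected time $2^{O(k_\varepsilon)}(N/\xi)^{O(1)}$.
\end{corollary}
\begin{proof}
Let $B_1,\dots,B_n$ be the accepted partition, and put $U_j=B_j\cup\dots\cup B_n$. Then $Z=\prod_ja_jf(B_j)$, where $a_j=f(U_j)/(f(B_j)f(U_{j+1}))$. This ratio is the probability that independent draws from $q_{B_j}$ and $q_{U_{j+1}}$ are jointly acyclic, so $a_j\ge q_{B_j}(\text{closed})\ge\varepsilon/4$. Both draws are available by Theorem~\ref{th:known}. By Hoeffding's inequality, polynomially many draws estimate all the $a_j$ within relative error $\xi/(2p)$ with probability at least $3/4$.
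\end{proof}

The regime of \citet{rios} corresponds to a concentrated posterior. Suppose that the optimum has components of size at most $k$, and that the DAGs with these components carry mass at least $1-1/(2dp)$. No DAG has more than $dp$ edges, so each component has $\partial\le1/2$, and $k_{1/2}\le k$. Theorem~\ref{th:main} needs no such concentration.

A standard encoding of independent sets limits how far the theorem can be improved.

\begin{proposition}\label{prop:lower}
Let $d=3$, and consider sampling from $\mu$ within total variation distance $1/4$.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, this cannot be done in polynomial time on all instances with $\partial(\{v\})\le3$ for every $v$.
\item Under the randomised exponential time hypothesis, it cannot be done in time $2^{o(k_\varepsilon)}N^{O(1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a graph on $p$ nodes with degrees between one and three. Give each node weight $1$ for the empty parent set, weight $4^p$ for its full neighbourhood, and weight zero otherwise. A choice of parent sets is acyclic exactly when the nodes with parents form an independent set. Maximum independent sets then carry mass at least $1-2^{-p}$. We also have $\partial(\{v\})\le3$, $k_\varepsilon\le p$ and $N=p^{O(1)}$. Finding a maximum independent set in such graphs is NP-hard \citep{garey}, and cannot be done in time $2^{o(p)}$ under the stated hypothesis \citep{johnson,impagliazzo}.
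\end{proof}

\section{Gaussian networks}\label{sec:gauss}

We now show that the condition holds for posteriors computed from data. Let $X$ be an $m\times p$ matrix with independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. Let $\RSS(v\mid A)$ be the residual sum of squares from regressing column $v$ on the columns in $A$. The penalised likelihood has weights
\begin{equation}\label{eq:gauss}
w_v(A)\propto\gamma^{|A|}\,\RSS(v\mid A)^{-m/2},\qquad|A|\le d,
\end{equation}
and we allow each tabulated weight to be rounded by a factor of up to two. For example, the BIC with prior edge odds $p^{-1-a}$ has $\gamma=m^{-1/2}p^{-1-a}$.

\begin{theorem}\label{th:gauss}
Fix $d$ and $a,c>0$. There are constants $m_0$ and $C$ with the following property. Suppose that $\Sigma$ is block diagonal, up to a permutation, with blocks of size at most $c\log p$. If $m\ge m_0$ and $0<\gamma\le p^{-1-a}$, then with probability $1-O(1/p)$ the posterior defined by \eqref{eq:gauss} has $k_{1/2}\le C\log p$. It can then be sampled exactly in expected time polynomial in $N$.
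\end{theorem}
\begin{proof}
Call the blocks of $\Sigma$ \emph{units}. Put $\theta=(1+a/2)/(1+a)$ and $j=\lceil6/a\rceil$, and let $O$ be a union of at most $1+jd$ units.

A family $e=(v,A)$ with $|A|\le d$ \emph{crosses} $O$ if $\{v\}\cup A$ meets both $O$ and its complement. For such a family, let $A'=A\cap O$ if $v\in O$. Otherwise let $A'$ be the part of $A$ in the unit of $v$. In both cases $t=|A\setminus A'|\ge1$. Define
\[
g_O(e)=\bigl(w_v(A)/w_v(A')\bigr)^\theta,\qquad Y(O)=\sum_{e\text{ crossing }O}g_O(e).
\]
Deleting parents preserves acyclicity, so $\mu(\Pa_v=A)\le\min\{1,w_v(A)/w_v(A')\}\le g_O(e)$. Hence $\partial(O)\le d\,Y(O)$.

Given the columns $X_O$, the ratio $\RSS(v\mid A)/\RSS(v\mid A')$ has the $\mathrm{Beta}((m-|A|)/2,\,t/2)$ distribution. If $v\in O$, this holds because the $t$ added columns are independent of $X_O$, so their projections orthogonal to $X_{A'}$ span a uniformly random subspace. If $v\notin O$, it holds because the population residual of $X_v$ on $X_{A'}$ is an isotropic Gaussian vector, independent of $X_{A'}$ and of all other units.

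Put $u=(m-|A|)/2$ and $u'=u-\theta m/2$. For $m\ge m_0:=4d/(1-\theta)$ we have $u'\ge(1-\theta)m/4\ge1$. The moment of order $-\theta m/2$ of this Beta distribution is
\[
\frac{\Gamma(u+t/2)}{\Gamma(u)}\cdot\frac{\Gamma(u')}{\Gamma(u'+t/2)}=O\bigl((u/u')^{t/2}\bigr)=O(1),
\]
where $\Gamma$ now denotes the gamma function. Thus $\E[g_O(e)\mid X_O]=O(\gamma^{\theta t})$.

For each $t$ there are at most $p^t(\log p)^{O(1)}$ crossing families. Indeed, if $v\in O$, then $v$ and $A'$ lie in $O$. If $v\notin O$, then $A'$ lies in the unit of $v$, and one of the $t$ added nodes lies in $O$. Since $p\gamma^\theta\le p^{-a/2}$, for large $p$ we obtain
\begin{equation}\label{eq:Y}
\E[Y(O)\mid X_O]\le p^{-a/3}.
\end{equation}

Let $O+e$ be the union of $O$ and the units meeting $e$, which adds at most $d$ units. Define $Y_0=1$ and
\[
Y_i(O)=\sum_{e\text{ crossing }O}g_O(e)\,Y_{i-1}(O+e).
\]
The factor $g_O(e)$ is determined by $X_{O+e}$. Repeated conditioning and \eqref{eq:Y} therefore give $\E\,Y_j(U)\le p^{-ja/3}\le p^{-2}$ for each unit $U$. By Markov's inequality, with probability $1-O(1/p)$ all units have $Y_j(U)<(2d)^{-j}$.

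In that case some set $O$, obtained from $U$ by fewer than $j$ extensions, has $Y(O)\le1/(2d)$. Otherwise the recursion would give $Y_j(U)\ge(2d)^{-j}$. This set contains $U$, has at most $(1+jd)c\log p$ nodes, and satisfies $\partial(O)\le1/2$. Theorem~\ref{th:main} gives the last claim.
\end{proof}

An Erd\H{o}s--R\'enyi graph of fixed density below one has logarithmic components with high probability \citep{erdos}. Theorem~\ref{th:gauss} therefore covers linear Gaussian networks on such graphs, with arbitrary coefficients and noise variances. Their true in-degree may exceed $d$, and their edges may be too weak to recover.

\section{Discussion}\label{sec:disc}

For bounded in-degree, we have bounded the cost of exact posterior sampling by a property of the posterior edge probabilities. The exponential dependence on $p$ in earlier exact samplers \citep{talvitie,harviainen} becomes an exponential dependence on the cluster size. This carries the proposal of \citet{rios} from one optimal network to the full posterior, and replaces disconnected components by clusters with fewer than one expected crossing edge. Unlike the mixing result of \citet{zhou}, it does not require the data to identify a network. Theorem~\ref{th:equil} makes no assumption on the posterior, and may be useful for choosing blocks in other samplers.

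Our results have three limitations. First, the constants and the degree of the polynomial are large, and we make no claim about practical running times. Second, we have not shown that one is the exact threshold for the number of crossing edges. Theorem~\ref{th:main} and Proposition~\ref{prop:lower} only place it between one and three. Third, our clusters are fixed sets of nodes. We do not know whether sampling remains polynomial if we only assume that a typical posterior DAG has logarithmic components, which may change from one draw to the next.

\begin{thebibliography}{99}\small

\bibitem[Anand and Jerrum(2022)]{anand}
K.~Anand and M.~Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM Journal on Computing}, 51, 2022.

\bibitem[Chen et~al.(2007)]{chen}
J.~Chen, S.~Lu, S.-H.~Sze and F.~Zhang. Improved algorithms for path, matching, and packing problems. In \emph{SODA}, 2007.

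\bibitem[Erd\H{o}s and R\'enyi(1960)]{erdos}
P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 1960.

\bibitem[Friedman and Koller(2003)]{friedman}
N.~Friedman and D.~Koller. Being Bayesian about network structure. \emph{Machine Learning}, 50, 2003.

\bibitem[Garey et~al.(1976)]{garey}
M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.

\bibitem[Goudie and Mukherjee(2016)]{goudie}
R.~J.~B.~Goudie and S.~Mukherjee. A Gibbs sampler for learning DAGs. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Harviainen and Koivisto(2024)]{harviainen}
J.~Harviainen and M.~Koivisto. Faster perfect sampling of Bayesian network structures. In \emph{UAI}, 2024.

\bibitem[Impagliazzo et~al.(2001)]{impagliazzo}
R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

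\bibitem[Jerrum and Sinclair(1989)]{jerrum}
M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing}, 18, 1989.

\bibitem[Johnson and Szegedy(1999)]{johnson}
D.~S.~Johnson and M.~Szegedy. What are the least tractable instances of max independent set? In \emph{SODA}, 1999.

\bibitem[Kneis et~al.(2006)]{kneis}
J.~Kneis, D.~M\"olle, S.~Richter and P.~Rossmanith. Divide-and-color. In \emph{Graph-Theoretic Concepts in Computer Science}, 2006.

\bibitem[Kuipers and Moffa(2017)]{kuipers17}
J.~Kuipers and G.~Moffa. Partition MCMC for inference on acyclic digraphs. \emph{Journal of the American Statistical Association}, 112, 2017.

\bibitem[Kuipers et~al.(2022)]{kuipers22}
J.~Kuipers, P.~Suter and G.~Moffa. Efficient sampling and structure learning of Bayesian networks. \emph{Journal of Computational and Graphical Statistics}, 31, 2022.

\bibitem[Liu et~al.(2024)]{liu}
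K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X.~Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In \emph{FOCS}, 2024.

\bibitem[Lokshtanov and Marx(2013)]{lokshtanov}
D.~Lokshtanov and D.~Marx. Clustering with local restrictions. \emph{Information and Computation}, 222, 2013.

\bibitem[Meil\u{a} and Jaakkola(2006)]{meila}
M.~Meil\u{a} and T.~Jaakkola. Tractable Bayesian learning of tree belief networks. \emph{Statistics and Computing}, 16, 2006.

\bibitem[Nikzad and Koivisto(2026)]{nikzad}
D.~Nikzad and M.~Koivisto. Generalizing Metropolis-Hastings for DAG sampling. arXiv:2610.30291, 2026.

\bibitem[Ordyniak and Szeider(2013)]{ordyniak}
S.~Ordyniak and S.~Szeider. Parameterized complexity results for exact Bayesian network structure learning. \emph{Journal of Artificial Intelligence Research}, 46, 2013.

\bibitem[Rios et~al.(2024)]{rios}
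F.~L.~Rios, G.~Moffa and J.~Kuipers. Exact discovery is polynomial for certain sparse causal Bayesian networks. arXiv:2406.15012, 2024.

\bibitem[Talvitie et~al.(2019)]{talvitie}
T.~Talvitie, A.~Vuoksenmaa and M.~Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In \emph{UAI}, 2019.

\bibitem[Tian and He(2009)]{tian}
J.~Tian and R.~He. Computing posterior probabilities of structural features in Bayesian networks. In \emph{UAI}, 2009.

\bibitem[Wilson(1996)]{wilson}
D.~B.~Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

\bibitem[Zhou and Chang(2023)]{zhou}
Q.~Zhou and H.~Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. \emph{Annals of Statistics}, 51, 2023.

\end{thebibliography}

\end{document}
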